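# Scoring is Nearly Enough: The Optimal Rate for Bounded-Order Ranking Objectives on I.I.D. Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring function sees one document at a time, whereas fairness, diversity and pairwise preferences depend on the whole list. Recent counterexamples show that sorting by scores misses some utility-fairness trade-offs that post-processing attains. We determine how much can be lost in the model of those counterexamples, where a query consists of $m$ i.i.d. documents from a known distribution and all of them are ranked. We allow any Lipschitz function, concave or not, of normalized statistics that involve $r$ documents at a time and weigh positions with bounded variation. For every such objective, some randomized scoring function is within $O(r^{3/2}/\sqrt m)$ of exhaustive post-processing in expectation, however large the document set. The rate in $m$ is optimal, already for two-group exposure disparity. The proof rests on a Rademacher bound for maxima of prefix sums that does not depend on the number of prefixes. It also shows that $O(\varepsilon^{-2})$ random vertices suffice to estimate the maximum acyclic subgraph of an $n$-vertex digraph within $\varepsilon n^2$, with the same rate for every ordering problem of fixed arity.

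## 1 Introduction

Most ranking systems score each document separately and then sort. This is optimal for a utility that adds up individual contributions [1]. Systems are now also asked to share exposure fairly [2], to treat pairs of documents equitably [3], and to diversify their results. None of these goals decomposes over documents.

Singh, Kash and Ohannessian [4] showed that this matters. Even with i.i.d. queries and infinite data, there are utility-fairness trade-offs that no scoring function attains, deterministic or randomized. They attribute the failure to non-decomposability and expect it to extend to other objectives. Their work leaves open how much non-decomposability can cost. A post-processor chooses among $m!$ orders after seeing every interaction in the query. It is not evident that its advantage shrinks at all as $m$ grows, if the document set and the interactions are arbitrary.

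In this paper, **we show that the worst-case advantage is of order exactly $m^{-1/2}$** for i.i.d. queries and a broad class of normalized objectives. The class consists of Lipschitz functions of statistics of fixed order whose position weights have bounded variation. The interactions between documents may be any bounded function, including intransitive preferences. Section 2 defines the class, and Section 3 defines the gap and the scoring functions that we use.

In Section 4, we prove more than a bound for one objective. **For a typical query, every vector of statistics that any ranking achieves is close to a vector that some scoring function achieves on fresh queries.** Scoring thus covers the whole range of trade-offs approximately. Deterministic scores do as well when repeated documents are rare. We also show that the rate in $m$ cannot be improved, and that the condition on position weights cannot be dropped.

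In Section 5, we state the inequality behind these results. It also **determines the number of uniformly sampled vertices needed for dense ordering problems of fixed arity**, such as maximum acyclic subgraph and betweenness.

### 1.1 Related Work

Our model is that of [4], which gives lower bounds on the gap for one fairness measure. The closest upper bounds concern sampling in dense constraint satisfaction problems (CSPs). Bender and Krauthgamer [5], Bei and Wu [6] and He [7] recently obtained the optimal sample size $O(\varepsilon^{-2})$ for Max-Cut, and [6] covers every fixed arity and alphabet. We follow [5, 6] in reducing a nonlinear optimum to a family of linear ones, and [5] in using a ghost sample.

In a ranking, however, the labels are positions, and their number grows with the sample. The contraction inequalities used in [5, 6] pay for the number of labels. Our main technical contribution is to remove that cost for ordered labels. Appendix A gives a fuller comparison and credits the tools we use.

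## 2 Problem Setting

Let $\mathcal D$ be a finite set of documents, of any size, and let $P$ be a distribution on it. A query $Q=(d_1,\dots,d_m)$ consists of $m$ independent draws from $P$. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**Rankings and Scoring.** A ranking $\sigma$ lists the $m$ entries of $Q$, and $\sigma(t)$ is the document at position $t$. A randomized scoring function gives each entry $d$ an independent score, drawn from a distribution that depends only on $d$. Sorting in decreasing order, with ties broken uniformly at random, gives $\sigma_{\mathsf{score}}$. A deterministic scoring function gives each document a fixed score.

**Statistics.** A *statistic of order $r$* is a function
$$
S(\sigma)=\frac1{m^r}\sum_{t_1,\dots,t_r\in[m]}\omega(t_1,\dots,t_r)\,h\big(\sigma(t_1),\dots,\sigma(t_r)\big). \tag{1}
$$
Here $h:\mathcal D^r\to[-1,1]$ is arbitrary. The position weight $\omega:[m]^r\to[-1,1]$ must have *bounded variation*: in each coordinate, for all values of the other coordinates,
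$$
\sum_{t=2}^m\big|\omega(\dots,t,\dots)-\omega(\dots,t-1,\dots)\big|\le 2. \tag{2}
$$
Lower orders are included by ignoring coordinates.

Examples, for any weights $1\ge w_1\ge\dots\ge w_m\ge0$:

- **Utility and group exposure.** Take $\omega(t)=w_t$. Let $h$ be relevance, a group indicator, or their product.
- **Pairwise accuracy and pairwise fairness.** Take $\omega=\mathbf 1\{t_1<t_2\}$. Let $h(x,y)$ be the gain from placing $x$ above $y$, possibly restricted to a pair of groups.
- **Diversity.** Take $\omega=w_{t_1}w_{t_2}$ and let $h$ be a dissimilarity.
- **Individual unfairness.** Take $\omega=|w_{t_1}-w_{t_2}|$ and let $h$ be a similarity.

**Trade-offs.** Let $\mathbf S=(S_1,\dots,S_L)$ be statistics of order $r$. Let $\lambda$ be a probability vector on $[L]$, and put $\|z\|_\lambda=\sum_l\lambda_l|z_l|$. An *objective of order $r$* is a function
$$
\mathcal T(\sigma)=F(\mathbf S(\sigma)),\qquad\text{where }|F(z)-F(z')|\le\|z-z'\|_\lambda\text{ on }[-1,1]^L. \tag{3}
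$$
For another Lipschitz constant, all bounds on gaps scale by that constant.

## 3 Approximate Scorability

Scorability, as defined in [4], requires a scoring function to match the best ranking procedure exactly. We study a quantitative form of that requirement.

> With unlimited data, how much does the best scoring function lose against ranking each query optimally?

**Definition 1 (Scoring Gap).** The *gap* of $\mathcal T$ under $P$ is
$$
\mathsf{Gap}(\mathcal T,P)=\mathbf E\max_\sigma\mathcal T(\sigma)-\sup_{\mathsf{score}}\mathbf E\,\mathcal T(\sigma_{\mathsf{score}}),
$$
where the supremum is over randomized scoring functions. Restricting it to deterministic ones defines $\mathsf{Gap}_{\det}(\mathcal T,P)$.

The scoring function may depend on $P$, $m$ and $\mathcal T$, but is fixed before the query arrives. We will need only the following kind.

**Definition 2 (Plan).** A *plan* is a distribution $\mu$ on $\mathcal D\times[m]$ whose first marginal is $P$ and whose second marginal is uniform. Its scoring function $\mathsf{score}_\mu$ draws a target position $t\sim\mu(\cdot\mid d)$ and returns $-t$. We write $\mathcal M$ for the set of plans.

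For any distribution $\mu$ on $\mathcal D\times[m]$, put
$$
S(\mu)=\int\omega(t_1,\dots,t_r)\,h(x_1,\dots,x_r)\;d\mu^{\otimes r}.
$$
Then $S(\sigma)=S(\nu_\sigma)$, where $\nu_\sigma$ is uniform on the $m$ pairs $(\sigma(t),t)$.

## 4 Near-Optimality of Scoring

### 4.1 Randomized Case

**Theorem 1 (Scoring Approximates Every Ranking).** For all $\mathcal D,P,m,r,L,\lambda$ and all statistics $\mathbf S$ of order $r$, the following hold.

(a) Every ranking of a typical query is close to a plan:
$$
\mathbf E\max_\sigma\min_{\mu\in\mathcal M}\|\mathbf S(\sigma)-\mathbf S(\mu)\|_\lambda\le\frac{Cr^{3/2}}{\sqrt m}.
$$

(b) Every plan $\mu$ is nearly realized by its scoring function:
$$
\mathbf E\,\|\mathbf S(\sigma_{\mathsf{score}_\mu})-\mathbf S(\mu)\|_\lambda\le\frac{Cr}{\sqrt m}.
$$

Consequently, every objective of order $r$ has $\mathsf{Gap}(\mathcal T,P)\le Cr^{3/2}/\sqrt m$.

All proofs are in Appendix B. Part (b) holds because sorting moves each document only about $\sqrt m$ places from its target. Part (a) is the difficult one. When $\mathcal D$ is large, a query contains almost none of the documents, so $\nu_\sigma$ is far from every plan in total variation. A fixed-point argument reduces the problem to linear objectives. For these, duality puts a price on each position, and each document picks its best position given the prices. **It remains to show that the average value of this best choice concentrates, uniformly over all linear objectives that can arise.** That is the role of Theorem 4 below.

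The theorem applies to the trade-off of [4]. Let $\mathcal U=\sum_tw_t\,\mathsf{rel}(\sigma(t))$, with relevances in $[0,1]$. For each of two groups, average $w_t\,\mathsf{rel}(\sigma(t))$ over its documents in the query. Let $\mathcal V$ be the absolute difference of the two averages, or $0$ if a group is absent.

**Corollary 1.** Suppose that $1\ge w_1\ge\dots\ge w_m\ge0$ and that both groups have probability at least $p$. For every $\alpha\in[0,1]$, the gap of $\alpha\,\mathcal U/m-(1-\alpha)\mathcal V$ is at most $C/(p\sqrt m)$.

Dividing $\mathcal U$ by $m$ puts both terms on a per-document scale. It reparametrizes the trade-offs without changing the Pareto-optimal rankings.

### 4.2 Deterministic Case

A deterministic score must keep copies of a document together. This is its only additional handicap.

**Theorem 2 (Deterministic Scoring).** Let $\kappa=\sum_dP(d)^2$. Every objective of order $r$ satisfies
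$$
\mathsf{Gap}_{\det}(\mathcal T,P)\le C\left(\frac{r^{3/2}}{\sqrt m}+r\sqrt\kappa\right).
$$

The rate of Theorem 1 therefore holds without randomization when $\kappa=O(1/m)$. If the score sees only a document's type, then $\mathcal D$ is the set of types. The deterministic counterexample of [4] has two types and $\kappa=1/2$.

### 4.3 Tightness

**Theorem 3 (Lower Bounds).** Let $P$ be uniform on $\mathcal D=\{-1,+1\}$.

(a) Let $k=2\lfloor m/4\rfloor$. The order-one objective $\mathcal T(\sigma)=-\frac1m\big|\sum_{t\le k}\sigma(t)\big|$ has gap at least $c/\sqrt m$ for all sufficiently large $m$.

(b) For even $m$, the function $\mathcal T(\sigma)=\frac1m\sum_t(-1)^t\sigma(t)$ has gap at least $1-m^{-1/2}-m^{-1}$.

The objective in (a) is the exposure disparity of two groups in the top half of the list. Together with Theorem 1, it shows that **the worst-case gap is $\Theta(m^{-1/2})$ for every fixed order $r$**. The function in (b) has the form (1) but violates (2) for $m\ge4$, so some condition on position weights is necessary.

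## 5 Beyond Scoring

The following inequality is the core of the paper. We write $\mathbb E_y$ for the average over a finite probability space $Y$, and keep $\mathbf E$ for all other randomness.

**Theorem 4 (Maxima of Prefix Sums).** Let $Y$ be a finite probability space with positive masses. Let $K:[N]\times Y\to[-1,1]$, and let $\tau_1,\dots,\tau_m\ge0$ have sum at most $1$. Let $\mathcal C$ be the set of functions $\xi:Y\times[m]\to\mathbb R$ such that
$$
\sum_t|\xi(y,t)|\le1\ \text{ for all }y,\qquad \mathbb E_y|\xi(y,t)|\le\tau_t\ \text{ for all }t.
$$
For independent uniform signs $\epsilon_1,\dots,\epsilon_N$,
$$
\mathbf E\sup_{\xi\in\mathcal C}\ \frac1N\sum_{i=1}^N\epsilon_i\max_{t\in[m]}\mathbb E_y\Big[K(i,y)\sum_{u\le t}\xi(y,u)\Big]\le\frac C{\sqrt N}.
$$

Up to the constant, the maximum over $m$ prefixes costs no more than a single prefix. The proof splits each prefix into dyadic intervals. At each length, a row $i$ uses at most one interval, and a short interval meets only a small share of $Y$. We turn this into a gain that is geometric in the level, so the levels can be summed.

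Theorem 1 has a consequence that does not mention scores. An *ordering CSP of arity $r$* on a set $V$ of $n$ vertices is a payoff $h:V^r\to[0,1]$ that vanishes on tuples with a repeated entry. For a list $Z$ of $k$ vertices, possibly with repeats, define
$$
\mathsf{opt}(Z)=\max_{\text{orderings }\sigma\text{ of }Z}\ \frac1{k^r}\sum_{t_1<\dots<t_r}h(\sigma(t_1),\dots,\sigma(t_r)).
$$

**Corollary 2.** If $Q$ consists of $m$ independent uniform vertices, then
$$
\mathbf E\,|\mathsf{opt}(Q)-\mathsf{opt}(V)|\le Cr^{3/2}/\sqrt m.
$$

For fixed $r$, a sample of $O(\varepsilon^{-2})$ vertices thus estimates the unnormalized optimum within $\varepsilon n^r$, with probability $2/3$. This is optimal for uniform sampling. Indeed, let $h$ indicate that its arguments are distinct members of a set $A$ containing about half the vertices. Estimating the optimum then amounts to estimating the bias $|A|/n$ of a coin.

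## 6 Conclusion and Limitations

Non-decomposable objectives can make scoring suboptimal, as [4] showed. For i.i.d. queries and objectives of the form (3), **the loss vanishes at the rate $m^{-1/2}$, no matter how the documents interact in groups of fixed size**. A loss that persists on long lists must come from outside this model or from a restricted family of scores.

Our bounds are additive and normalized over the whole list. They say nothing useful when only the top $O(\sqrt m)$ positions matter, and they do not directly cover metrics with unbounded normalized weights, such as mean average precision. The constants are not optimized, so we make no claim about short lists. We do not know the best dependence on $r$. Finally, we prove that good scores exist when $P$ is known. They need not be Plackett-Luce scores, and we give no efficient way to learn them.

## Appendix A: Related Work

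### A.1 Scoring Functions

Ranking from arbitrary pairwise preferences goes back to Cohen, Schapire and Singer [8]. The statistical theory of pairwise ranking [9] studies learning within a given class of rules, whereas our benchmark orders every query optimally. Test scores give constant-factor guarantees for certain submodular selection problems [10], which is a different regime from ours.

### A.2 Sampling Dense Problems

The sampling question for dense CSPs was studied in [11]. An ordering CSP reduces to an ordinary one by grouping positions into $q\approx1/\varepsilon$ buckets. The sample bound of [6] carries a factor $q^r$, so this route gives $O(\varepsilon^{-4})$ for maximum acyclic subgraph. The bound of [12] is polylogarithmic in $q$ and gives $\tilde O(\varepsilon^{-6})$ for every fixed arity. The bound $O(\varepsilon^{-2}\log q)$ of [5] concerns Max-$q$-Cut. To our knowledge, Corollary 2 is the first optimal bound for ordering problems.

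### A.3 Tools

For a maximum over many labels, vector contraction [13] can lose a power of the number of labels. Covering arguments [14] lose logarithms of both that number and the sample size. We avoid these losses by chaining with mutual information [15]. The spectral bands in our proof come from the classical treatment of ellipsoids [16], and the sketches are a form of Maurey's empirical method. We also use the median of means and Garsia's argument for increasing processes [17]. The slowly varying window is modeled on the IMS localization formula of spectral theory.

## Appendix B: Proofs

We write $\mathrm{MI}$ for mutual information, in nats, and use three standard facts.

- If several messages are conditionally independent given $W$, their joint information about $W$ is at most the sum of their separate informations.
- If $\mathbf E|X|^2\le\beta^2$ in dimension $D$, then $X$ plus independent isotropic Gaussian noise of total variance $v$ carries information at most $\frac D2\log(1+\beta^2/v)$.
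- If $\mathcal G$ is determined by $\Gamma$, then $\mathrm{MI}(\Gamma;Z\mid\mathcal G)$ is at most the expected KL divergence of the law of $Z$ given $\Gamma$ from any $\mathcal G$-measurable reference law.

### B.1 Proof of Theorem 4

We first treat one dyadic level. The lemma describes a random array using little information, with small error on any sparse set of entries.

**Lemma 1 (One Level).** Let $K$ be as in Theorem 4, let $j\ge1$, and put $q=2^j$. Let $W$ be a finite-valued random variable. Let $s=(s_I(y))_{I\in[q],\,y\in Y}$ be a function of $W$ with
$$
s_I(y)\ge0,\qquad\sum_Is_I(y)\le1,\qquad\mathbb E_y\,s_I(y)\le1/q.
$$
Put $f_{iI}=(Ks)_{iI}=\mathbb E_y[K(i,y)s_I(y)]$. There are messages $Z_n$, $n\in\mathbb Z$, generated from $W$ and independent randomness and constant for $n<j$, and estimates $\hat f^n$ computed from $Z_n$, with two properties.

(i) $\mathrm{MI}(W;Z_{\le n})\le C2^n$ for every $n$.

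(ii) Let $\pi_{iI}\in[0,1]$ be random variables, arbitrarily dependent on everything above, with $\sum_I\mathbf E\pi_{iI}^2\le4$ for each $i$. Put $\|e\|_\pi^2=\mathbf E\frac1N\sum_{i,I}\pi_{iI}e_{iI}^2$. Then
$$
\sum_{n\in\mathbb Z}2^{n/2}\|f-\hat f^n\|_\pi\le Cj\,q^{-1/16}.
$$

*Proof.* For $n<j$, take $\hat f^n=0$. We have $|f_{iI}|\le1/q$ and $\sum_I\mathbf E\pi_{iI}\le2\sqrt q$, so $\|f\|_\pi^2\le2q^{-3/2}$. These indices contribute at most $Cq^{-1/4}$ to (ii). We now construct the messages for $n\ge j$.

**Step 1: Spectral bands.** Regard $K$ as an operator from $L^2(Y)$ to $L^2([N])$, with the uniform measure on $[N]$. The Hilbert-Schmidt inner product is $\langle A,B\rangle=\frac1N\sum_i\mathbb E_y[A(i,y)B(i,y)]$. The singular values $\gamma_1\ge\gamma_2\ge\cdots$, padded with zeros, satisfy $\sum_l\gamma_l^2\le1$.

For $k\ge0$, let $\Pi_k$ project onto the right singular vectors with indices in $[2^k,2^{k+1})$. For a random array $u=(u_I(y))$, write $|u|^2=\mathbf E\sum_I\mathbb E_y\,u_I(y)^2$. Set
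$$
K_k=K\Pi_k,\qquad a_k=2^{k/2}\gamma_{2^k},\qquad\beta_k=|\Pi_ks|.
$$
Then $K_k$ has operator norm at most $2^{-k/2}a_k$ and nuclear norm at most $2^{k/2}a_k$. Since the singular values are non-increasing and $|s|\le1$,
$$
\sum_ka_k^2\le2,\qquad\sum_k\beta_k^2\le1. \tag{4}
$$

**Step 2: Coarse observations.** For $k\ge0$ with $\beta_k>0$ and for $l\ge1$, let $O_{k,l}$ be $\Pi_ks$ plus independent isotropic Gaussian noise of total variance $4^{-l}\beta_k^2$. The noise lives in the space $(\operatorname{range}\Pi_k)^q$, of dimension at most $q2^k$.

For $n\ge0$, let $\mathcal G_n$ be generated by the $O_{k,l}$ with $k+l\le n$, and put $s^n=\mathbf E[s\mid\mathcal G_n]$. Then
$$
\mathrm{MI}(W;\mathcal G_n)\le\sum_{k+l\le n}q2^{k-1}\log(1+4^l)\le Cq2^n. \tag{5}
$$
The conditional mean $\Pi_ks^n$ estimates $\Pi_ks$ at least as well as $0$ does, and at least as well as $O_{k,n-k}$ does when $k<n$. Hence
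$$
|\Pi_k(s-s^n)|\le\beta_k\min(1,2^{k-n}). \tag{6}
$$
Let $\Gamma$ consist of $W$ and all the observations $O_{k,l}$.

**Step 3: Sketches.** Complete $s^n(y)$ to a probability vector by adding a label $0$. For $n\ge j$, put
$$
b_n^2=2^{-n}+\mathbf E\,\mathbb E_y\,\mathrm{KL}\big(s^{n+j}(y)\,\|\,s^{n-j}(y)\big),\qquad R_n=\lceil2^n/b_n^2\rceil.
$$
Let $\eta_n\in[0,\log(q+1)]$ be the entropy of $s^n(y)$, averaged under $\mathbf E\,\mathbb E_y$. By the martingale property, the averaged KL term equals $\eta_{n-j}-\eta_{n+j}$. Telescoping gives
$$
\sum_{n\ge j}b_n^2\le1+2j\log(q+1)\le Cj^2. \tag{7}
$$

A *sketch at scale $n$* consists of $R_n$ pairs $(y,I)$, with $y$ drawn from $Y$ and $I$ drawn from $s^{n+j}(y)$. All pairs in all sketches are independent given $\Gamma$. The message $Z_n$ consists of the observations that generate $\mathcal G_{n-j}$ and five sketches at scale $n$.

To prove (i), condition on $\mathcal G_{n-j}$. As a reference law for a sketch at scale $n'\le n$, draw its labels from $s^{n'-j}(y)$ instead. By (5) and the chain rule,
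$$
\mathrm{MI}(W;Z_{\le n})\le C2^n+5\sum_{n'=j}^nR_{n'}b_{n'}^2\le C2^n.
$$
Here we used $R_{n'}b_{n'}^2\le2^{n'}+1+\log(q+1)\le C2^{n'}$.

**Step 4: The estimate and its bias.** Let $H=\lceil q^{1/8}\rceil$. Let $\varphi:\mathbb Z\to[0,1]$ equal $1$ for $|k|\le3j$, equal $0$ for $|k|\ge3j+H$, and be linear in between. Put
$$
K^{(n)}=\sum_{k\ge0}\varphi(k-n)K_k.
$$
For each sketch at scale $n$, average $K^{(n)}(i,y)\mathbf 1\{I'=I\}$ over its pairs $(y,I')$. Given $\Gamma$, this average has mean $(K^{(n)}s^{n+j})_{iI}$. Write the median of the five averages as $(K^{(n)}s^{n+j})_{iI}+\zeta^n_{iI}$.

Define $\hat f^n$ to be this median plus $(K-K^{(n)})s^{n-j}$. It is a function of $Z_n$, and
$$
f-\hat f^n=(K-K^{(n)})(s-s^{n-j})+K^{(n)}(s-s^{n+j})-\zeta^n.
$$
For the first two terms, use $\pi\le1$, the operator norms of the $K_k$, and (6). With $d=n-k$, their contribution to (ii) is at most
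$$
\sum_ka_k\beta_k\left[\sum_{|d|>3j}2^{d/2}\min(1,2^{j-d})+\sum_{d\in\mathbb Z}2^{d/2}\min(1,2^{-j-d})\right].
$$
The bracket is at most $C2^{-j/2}$. By (4), the contribution is at most $Cq^{-1/2}$.

**Step 5: The noise.** Let $s_I^*(y)=\sup_ns^n_I(y)$. Given $\Gamma$, each of the five averages has variance at most
$$
v=R_n^{-1}\,\mathbb E_y\big[K^{(n)}(i,y)^2s^*_I(y)\big].
$$
If $|\zeta^n_{iI}|>x\sqrt v$, then three of the averages deviate by more than $x\sqrt v$. By Chebyshev's inequality, this has conditional probability at most $10x^{-6}$. Integrating gives $\mathbf E[(\zeta_{iI}^n)^4\mid\Gamma]\le21v^2$.

Put $\tilde\pi_{iI}=\mathbf E[\pi_{iI}^2\mid\Gamma]^{1/2}$, and define the nonnegative matrix
$$
M(i,y)=\sum_{I\in[q]}\mathbf E\big[\tilde\pi_{iI}\,s^*_I(y)\big].
$$
This matrix does not depend on $n$. Writing $\circ$ for the entrywise product, conditional Cauchy-Schwarz gives
$$
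\|\zeta^n\|_\pi^2\le5R_n^{-1}\langle K^{(n)},M\circ K^{(n)}\rangle.
$$
Since $2^n/R_n\le b_n^2$, Cauchy-Schwarz and (7) give
$$
\sum_{n\ge j}2^{n/2}\|\zeta^n\|_\pi\le Cj\Big(\sum_{n\in\mathbb Z}\langle K^{(n)},M\circ K^{(n)}\rangle\Big)^{1/2}. \tag{8}
$$

**Step 6: Two properties of $M$.** First, $M(i,y)$ is the inner product of the random vectors $U_i=(\tilde\pi_{iI})_I$ and $V_y=(s_I^*(y))_I$ in $L^2$. We have $\|U_i\|\le2$ by assumption, and $\|V_y\|\le2$ by Doob's inequality. For any kernel $A$, the bilinear form of $M\circ A$ at $(x,z)$ equals that of $A\otimes\mathrm{Id}$ at $\big((x_iU_i)_i,(z_yV_y)_y\big)$. Therefore
$$
\|M\circ A\|_{\rm op}\le4\|A\|_{\rm op}. \tag{9}
$$

Second, $M$ has a small mean. Fix $I$, and let $A_n=\mathbb E_y\max_{k\le n}s_I^k(y)$, with $A_{-1}=0$ and $A_\infty=\mathbb E_y\,s_I^*(y)$. Doob's inequality in $L^{4/3}$, applied conditionally, gives
$$
\mathbf E\Big[\sup_{k\ge n}s^k_I(y)\ \Big|\ \mathcal G_n\Big]\le4\,\mathbf E\big[s_I(y)^{4/3}\mid\mathcal G_n\big]^{3/4}\le4\,s_I^n(y)^{3/4}.
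$$
Averaging over $y$ and using Jensen's inequality yields $\mathbf E[A_\infty-A_{n-1}\mid\mathcal G_n]\le4q^{-3/4}$. Since $A_n$ is non-decreasing,
$$
A_\infty^2\le2\sum_{n\ge0}(A_n-A_{n-1})(A_\infty-A_{n-1}).
$$
Hence $\mathbf EA_\infty^2\le8q^{-3/4}\,\mathbf EA_\infty\le32q^{-3/2}$. Cauchy-Schwarz over $I$ and the randomness now gives, for every $i$,
$$
\mathbb E_yM(i,y)\le2\,(q\cdot32q^{-3/2})^{1/2}\le12q^{-1/4}. \tag{10}
$$

**Step 7: Summing over scales.** Put $B_{kk'}=\langle K_k,M\circ K_{k'}\rangle$, which is symmetric in $k,k'$. Use the nuclear norm for the smaller index and (9) for the larger. This gives
$$
|B_{kk'}|\le4a_ka_{k'}2^{-|k-k'|/2}.
$$
Also, by $|K|\le1$ and (10),
$$
\sum_{k,k'}B_{kk'}=\langle K,M\circ K\rangle\le12q^{-1/4}.
$$
Let $\chi(d)=\sum_n\varphi(n)\varphi(n+d)$. Then $\chi(0)\le2(3j+H)$. Since $\sum_n(\varphi(n+1)-\varphi(n))^2=2/H$,
$$
0\le\chi(0)-\chi(d)=\tfrac12\sum_n(\varphi(n)-\varphi(n+d))^2\le d^2/H.
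$$
Using (4) in the last inequality, we obtain
$$
\begin{aligned}
\sum_{n\in\mathbb Z}\langle K^{(n)},M\circ K^{(n)}\rangle&=\sum_{k,k'}\chi(k-k')B_{kk'}\\
&\le12\chi(0)q^{-1/4}+\frac4H\sum_{k,k'}(k-k')^2\,2^{-|k-k'|/2}a_ka_{k'}\ \le\ Cq^{-1/8}.
\end{aligned}
$$
Substituting into (8) proves (ii). ∎

*Proof of Theorem 4.* Replace $Y$ by $Y\times\{+,-\}$, with kernel $\pm K(i,y)$, and replace $\xi$ by its positive and negative parts. This halves every prefix sum. It therefore suffices to treat $\xi\ge0$, with $\sum_t\tau_t\le1/2$.

Choose a maximizing $\xi$ for each $\epsilon$. Let $\Phi_i=\Phi_i(\epsilon)$ be the resulting maximum over $t$ in row $i$. We must bound $\mathbf E\frac1N\sum_i\epsilon_i\Phi_i$.

**Dyadic levels.** Lay out consecutive intervals of lengths $\tau_1,\dots,\tau_m$, starting at $0$. For each $y$, spread the mass $\xi(y,t)$ uniformly over the $t$-th interval. For a dyadic interval $I\subset[0,1)$, let $s_I(y)$ be the mass in $I$, and let $f_{iI}=\mathbb E_y[K(i,y)s_I(y)]$.

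The intervals of length $2^{-j}$ satisfy the hypotheses of Lemma 1 with $W=\epsilon$. Call their array $f^j$. Generate the messages $Z^j_n$ and estimates $\hat f^{j,n}$ independently across $j\ge1$, given $\epsilon$.

Put $n_j=\lceil2\log_2j\rceil$, and let $\mathcal F_n$ be generated by all the messages $Z^j_{\le n-n_j}$. Then $\mathcal F_0$ is trivial, and
$$
\mathrm{MI}(\epsilon;\mathcal F_n)\le C\sum_j2^{n-n_j}\le C2^n. \tag{11}
$$

**Accuracy.** Put $\Phi_i^n=\mathbf E[\Phi_i\mid\mathcal F_n]$ and $\delta_n^2=\mathbf E\frac1N\sum_i(\Phi_i-\Phi_i^n)^2$. Let $\epsilon'$ be a conditionally independent copy of $\epsilon$ given $\mathcal F_n$. By symmetry,
$$
\delta_n^2=\mathbf E\frac1N\sum_i\big(\Phi_i(\epsilon)-\Phi_i(\epsilon')\big)_+^2.
$$
Fix a maximizing prefix for each $i$ and $\epsilon$. It corresponds to an interval $[0,z)$, which is a disjoint union of dyadic intervals, at most one from each level. Let $x_{iI}(\epsilon)$ indicate that $I$ is used. The same prefix is available under $\epsilon'$, so
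$$
\Phi_i(\epsilon)-\Phi_i(\epsilon')\le\sum_{j\ge1}\ \sum_{|I|=2^{-j}}x_{iI}(\epsilon)\big(f_{iI}(\epsilon)-f_{iI}(\epsilon')\big).
$$

Let $\pi_{iI}=\max\big(x_{iI},\ \sup_n\mathbf E[x_{iI}\mid\mathcal F_n]\big)$. Doob's inequality gives $\mathbf E\pi_{iI}^2\le4\,\mathbf Ex_{iI}$, so at each level these weights are admissible in Lemma 1. For any $\mathcal F_n$-measurable $\hat f$,
$$
\mathbf E\big[x_{iI}(\epsilon)(f_{iI}(\epsilon')-\hat f_{iI})^2\big]=\mathbf E\big[\mathbf E[x_{iI}\mid\mathcal F_n]\,(f_{iI}(\epsilon)-\hat f_{iI})^2\big].
$$
Apply Minkowski's inequality over the levels, recalling that each inner sum has at most one nonzero term. Inserting $\hat f^{j,n-n_j}$ at level $j$ gives
$$
\delta_n\le2\sum_j\|f^j-\hat f^{j,n-n_j}\|_\pi.
$$
By Lemma 1(ii),
$$
\sum_{n\ge0}2^{n/2}\delta_n\le C\sum_{j\ge1}2^{n_j/2}\,j\,2^{-j/16}\le C. \tag{12}
$$

**Chaining.** Let $\epsilon_i^n=\mathbf E[\epsilon_i\mid\mathcal F_n]$. Pinsker's inequality and independence of the signs give
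$$
\mathbf E\sum_i(\epsilon_i^n)^2\le2\sum_i\mathrm{MI}(\epsilon_i;\mathcal F_n)\le2\,\mathrm{MI}(\epsilon;\mathcal F_n).
$$
The vector $\Phi^0$ is constant, and $\delta_n\to0$ by (12). Therefore, by Cauchy-Schwarz, (11) and (12),
$$
\mathbf E\frac1N\sum_i\epsilon_i\Phi_i=\sum_{n\ge0}\mathbf E\frac1N\sum_i\epsilon_i^{n+1}(\Phi_i^{n+1}-\Phi_i^n)\le\frac C{\sqrt N}\sum_{n\ge0}2^{n/2}\delta_n\le\frac C{\sqrt N}.\qquad∎
$$

### B.2 Proof of Theorem 1

*Proof of (a).* We may assume $r\le m$, since all statistics lie in $[-1,1]$. Let $P_Q$ be the empirical distribution of $Q$. In this section, $\langle g,\mu\rangle$ denotes $\int g\,d\mu$.

**Step 1: Linearization.** Fix a ranking $\sigma$, put $\nu=\nu_\sigma$, and let $\mu'$ be a plan. Let $\omega_l,h_l$ be the kernels of $S_l$, and define
$$
g_l(x,t)=\frac1r\sum_{a=1}^r\int\omega_lh_l\ d\big(\nu^{\otimes(a-1)}\otimes\delta_{(x,t)}\otimes\mu'^{\otimes(r-a)}\big).
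$$
Telescoping gives $S_l(\nu)-S_l(\mu')=r\langle g_l,\nu-\mu'\rangle$. For $\theta\in[-1,1]^L$, put $g=\sum_l\lambda_l\theta_lg_l$, and let
$$
\Delta(Q)=\sup_{\sigma,\mu',\theta}\ \min_{\mu\in\mathcal M}\langle g,\nu_\sigma-\mu\rangle.
$$
With $\sigma$ fixed, assign to each $\mu'\in\mathcal M$ the set
$$
\Big\{\mu\in\mathcal M:\ \sum_l\lambda_l|\langle g_l,\nu-\mu\rangle|\le\Delta(Q)\Big\}.
$$
This set is convex. It is nonempty by the minimax theorem in $(\mu,\theta)$. The assignment has a closed graph, because $g_l$ is continuous in $\mu'$. Kakutani's theorem gives a fixed point $\mu=\mu'$, and so
$$
\max_\sigma\min_{\mu\in\mathcal M}\|\mathbf S(\sigma)-\mathbf S(\mu)\|_\lambda\le r\,\Delta(Q). \tag{13}
$$

**Step 2: Prices.** By linear programming duality,
$$
\max_{\mu\in\mathcal M}\langle g,\mu\rangle=\min\Big\{\langle u,P\rangle+\frac1m\sum_t\psi(t):\ u(x)+\psi(t)\ge g(x,t)\text{ for all }x,t\Big\}.
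$$
Take an optimal pair. Replace $\psi(t)$ by $\max_x[g(x,t)-u(x)]$, then replace $u(x)$ by $\max_t[g(x,t)-\psi(t)]$, and shift the two by opposite constants. The pair remains optimal, and we can arrange that
$$
\begin{gathered}
u(x)=\max_t[g(x,t)-\psi(t)],\qquad\psi(1)=0,\\
|\psi(t)-\psi(t-1)|\le\max_x|g(x,t)-g(x,t-1)|\quad(t\ge2).
\end{gathered} \tag{14}
$$
The marginals of $\nu$ are $P_Q$ and the uniform distribution. Hence $\langle g,\nu\rangle\le\langle u,P_Q\rangle+\frac1m\sum_t\psi(t)$.

Let $\mathcal A(Q)$ be the set of all functions $u$ of the form (14), over all $\sigma,\mu',\theta,\psi$. We have shown that
$$
\Delta(Q)\le\sup_{u\in\mathcal A(Q)}\langle u,P_Q-P\rangle.
$$

**Step 3: A ghost sample.** Let $N=\lceil m/r\rceil$, and draw fresh independent documents $d_1',\dots,d'_N$ from $P$. The class $\mathcal A(Q)$ does not depend on the order of $Q$, and $P_Q$ is the average of the empirical distributions of all $N$-element sublists. Jensen's inequality, used twice, gives
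$$
\mathbf E\Delta(Q)\le\mathbf E\sup_{u\in\mathcal A(Q)}\frac1N\sum_{i=1}^N\big(u(d_i)-u(d'_i)\big). \tag{15}
$$
Let $\bar P$ be the empirical distribution of all $m+N$ documents. Then $P_Q\le(1+2/r)\bar P$.

**Step 4: Prefix sums.** Let $Y$ consist of a point $y_0$ of mass $1/2$ and of the triples $y=(l,a,(x_b)_{b\ne a})$, with masses
$$
\frac{\lambda_l}{2r}\prod_{b<a}\bar P(x_b)\prod_{b>a}P(x_b).
$$
Discard points of mass zero. Set $K(x,y_0)=1$ and $G(y_0,t)=-2\psi(t)$. For a triple $y$, let $K(x,y)$ be the value of $h_l$ with $x$ in slot $a$ and $x_b$ in each other slot $b$. Also let
$$
G(y,t)=2\theta_l\sum_{(t_b)_{b\neq a}}\omega_l(t_1,\dots,t_{a-1},t,t_{a+1},\dots,t_r)\prod_{b<a}\frac{\nu(x_b,t_b)}{\bar P(x_b)}\prod_{b>a}\frac{\mu'(x_b,t_b)}{P(x_b)}.
$$
Then $g(x,t)-\psi(t)=\mathbb E_y[K(x,y)G(y,t)]$.

Let $\partial$ be the backward difference in $t$, with every function set to zero at $t=0$. Let $\partial_a\omega_l$ be this difference in slot $a$. By (2), the sum of $|\partial_a\omega_l|$ along slot $a$ is at most $3$. Since $(1+2/r)^{r-1}\le e^2$, every triple $y$ satisfies
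$$
\sum_t|\partial G(y,t)|\le6e^2<45.
$$

Let $\rho_t$ be the average of $|\partial_a\omega_l|$ with $t$ in slot $a$, where $l\sim\lambda$ and both $a$ and the other positions are uniform. Then $\sum_t\rho_t\le3$. Both $\nu$ and $\mu'$ have uniform position marginals, so $|\partial g(x,t)|\le\rho_t$. For the same reason, the triples contribute at most $\rho_t$ to $\mathbb E_y|\partial G(y,t)|$. By (14), $|\partial\psi(t)|\le\rho_t$. Thus
$$
\sum_t|\partial G(y_0,t)|\le6,\qquad\mathbb E_y|\partial G(y,t)|\le2\rho_t.
$$
So $\xi=\partial G/45$ belongs to the class $\mathcal C$ of Theorem 4, with $\tau_t=2\rho_t/45$. It follows that $\mathcal A(Q)$ is contained in
$$
\bar{\mathcal A}=\Big\{x\mapsto45\max_t\mathbb E_y\Big[K(x,y)\sum_{t'\le t}\xi(y,t')\Big]:\ \xi\in\mathcal C\Big\}.
$$

**Step 5: Symmetrization.** The class $\bar{\mathcal A}$ depends on the samples only through $\bar P$. Exchanging $d_i$ with $d'_i$ preserves both $\bar P$ and the joint law of the samples. Hence (15) gives
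$$
\mathbf E\Delta(Q)\le\mathbf E\sup_{u\in\bar{\mathcal A}}\frac1N\sum_i\epsilon_i\big(u(d_i)-u(d_i')\big).
$$
Condition on the samples, split the supremum in two, and apply Theorem 4 to each part. We obtain $\mathbf E\Delta(Q)\le C/\sqrt N\le C\sqrt{r/m}$. Together with (13), this proves (a). ∎

Part (b) is a special case of the next lemma.

**Lemma 2 (Sorting).** Let $(d_i,t_i)$, $i\in[m]$, be i.i.d. from any distribution $\mu$ on $\mathcal D\times[m]$. Let $\sigma$ list the documents by increasing $t_i$, with any rule for ties. Put $\operatorname{dev}(\mu)=\max_z|\mu(t\le z)-z/m|$, where $z$ ranges over $[m]$. Every statistic of order $r$ satisfies
$$
\mathbf E|S(\sigma)-S(\mu)|\le Cr/\sqrt m+2r\operatorname{dev}(\mu).
$$

*Proof.* We may assume $r\le\sqrt m$. Let $\hat\mu$ be the empirical distribution of the pairs. At most a fraction $r^2/(2m)$ of index tuples contain a repeat, so $S(\hat\mu)$ has bias at most $r^2/m$. Changing one pair changes it by at most $2r/m$. The bounded-differences bound on the variance gives
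$$
\mathbf E|S(\hat\mu)-S(\mu)|\le r/\sqrt m+r^2/m. \tag{16}
$$

Let $p_i$ be the final position of entry $i$. For each $z$, the sets $\{i:t_i\le z\}$ and $\{i:p_i\le z\}$ are nested. They therefore differ in at most $m\operatorname{dev}(\hat\mu)$ elements. For any function $w$ on $[m]$ of total variation at most $2$, this gives
$$
\sum_i|w(t_i)-w(p_i)|\le2m\operatorname{dev}(\hat\mu).
$$
Replace targets by final positions, one slot of $\omega$ at a time. We obtain $|S(\sigma)-S(\hat\mu)|\le2r\operatorname{dev}(\hat\mu)$. Finally, the Dvoretzky-Kiefer-Wolfowitz inequality gives $\mathbf E\operatorname{dev}(\hat\mu)\le\operatorname{dev}(\mu)+C/\sqrt m$. ∎

A plan has $\operatorname{dev}(\mu)=0$, which proves (b). To bound the gap, let $\mu^*$ maximize $F(\mathbf S(\mu))$ over $\mathcal M$. By (3) and part (a), $\mathbf E\max_\sigma\mathcal T(\sigma)$ exceeds $F(\mathbf S(\mu^*))$ by at most $Cr^{3/2}/\sqrt m$. By part (b), the expected value of $\mathsf{score}_{\mu^*}$ falls short of $F(\mathbf S(\mu^*))$ by at most $Cr/\sqrt m$. ∎

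### B.3 Proof of Theorem 2

We may assume $r\sqrt\kappa\le1$. Draw $t(d)\sim\mu^*(\cdot\mid d)$ once for each document, independently. Let $\tilde\mu=\sum_dP(d)\,\delta_{(d,t(d))}$.

The quantities $\mathbf ES(\tilde\mu)$ and $S(\mu^*)$ differ only through tuples with a repeated document, hence by at most $r^2\kappa$. Changing $t(d)$ changes $S(\tilde\mu)$ by at most $2rP(d)$. Thus $\mathbf E|S(\tilde\mu)-S(\mu^*)|\le2r\sqrt\kappa$.

By symmetrization,
$$
\mathbf E\operatorname{dev}(\tilde\mu)\le2\,\mathbf E\max_z\Big|\sum_{d:\,t(d)\le z}\epsilon_dP(d)\Big|\le4\sqrt\kappa.
$$
The last step is Doob's inequality, after sorting the documents by $t(d)$.

Apply Lemma 2 to $\tilde\mu$. On average over $t(\cdot)$, the deterministic score $d\mapsto-t(d)$ has expected value at least $F(\mathbf S(\mu^*))-Cr(m^{-1/2}+\sqrt\kappa)$. Some choice of $t(\cdot)$ does at least as well, and Theorem 1(a) finishes the proof. Since Lemma 2 allows any rule for ties, the score may also be taken injective, as in [4]. ∎

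### B.4 Proof of Theorem 3

Attach an independent uniform tie-breaker to each score, and call the pair a *key*. The document-key pairs are i.i.d., and the keys are almost surely distinct.

(a) Post-processing achieves $\mathcal T=0$ unless some group has fewer than $m/4$ documents. By Hoeffding's inequality, $\mathbf E\max_\sigma\mathcal T\ge-e^{-m/8}$.

Now fix a scoring function. Condition on which entry has position $k+1$, on its key, and on the set of entries above it. The documents of these $k$ entries are then i.i.d. signs, with some mean $b$. If $|b|\ge1/2$, their sum has expected absolute value at least $k/2$. Otherwise, each value of the sum has probability at most $C/\sqrt k$, so the expected absolute value is at least $c\sqrt k$ for large $k$. Hence $\mathbf E\,\mathcal T(\sigma_{\mathsf{score}})\le-c/\sqrt m$, and the claim follows.

(b) Alternating the signs as far as possible gives $\mathcal T=1-\frac1m|\sum_id_i|$. Its mean is at least $1-m^{-1/2}$.

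For a scoring function, let $U$ be the conditional probability that a fresh key exceeds the key of $d_1$. Then $U$ is uniform on $[0,1]$. Given $d_1$ and its key, its position is $1+\mathrm{Binomial}(m-1,U)$. Therefore
$$
\mathbf E\,\mathcal T(\sigma_{\mathsf{score}})=-\mathbf E\big[d_1(1-2U)^{m-1}\big]\le\mathbf E|1-2U|^{m-1}=1/m.\qquad∎
$$

### B.5 Proofs of the Corollaries

*Proof of Corollary 1.* Each group average is a ratio $X/Z$ of order-one statistics with $0\le X\le Z$, where $Z$ is the group's share of the query. Replace it by $\min\{1,X_+/\max(Z,p/2)\}$, which is $(2/p)$-Lipschitz in each variable. The modified trade-off, multiplied by $p/10$, is an objective of order one with five equally weighted statistics.

The modification changes the trade-off by at most $1$, and only when some share is below $p/2$. That event has probability at most $2e^{-pm/8}\le C/(p\sqrt m)$. The claim follows from Theorem 1. ∎

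*Proof of Corollary 2.* We may assume $r\le\sqrt m$. Use $\omega=\mathbf 1\{t_1<\dots<t_r\}$, which satisfies (2).

Given a plan $\mu$, draw a target independently for each vertex of $V$ and sort by targets. Since $h$ is nonnegative and vanishes on repeats, this ordering has expected value at least $S(\mu)$. Thus $S(\mu)\le\mathsf{opt}(V)$ for every plan, and Theorem 1(a) gives
$$
\mathbf E\big(\mathsf{opt}(Q)-\mathsf{opt}(V)\big)_+\le Cr^{3/2}/\sqrt m.
$$

Conversely, sort $Q$ by an optimal order $\prec$ of $V$. The resulting value is the average of $h(x_1,\dots,x_r)\mathbf 1\{x_1\prec\dots\prec x_r\}$ under $P_Q^{\otimes r}$. Its average under $P^{\otimes r}$ is $\mathsf{opt}(V)$. The argument for (16) gives
$$
\mathbf E\big(\mathsf{opt}(V)-\mathsf{opt}(Q)\big)_+\le2r/\sqrt m.\qquad∎
$$
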